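# Extending the Learnability of Decision Trees to Ordered Domains

Claude

*Autonomous unpublished manuscript*

## 1 Polynomial learnability of threshold trees

We study distribution-free learning from random examples in Valiant's [20] pac model, with many classes allowed as in Natarajan's [16] extension of it. Ehrenfeucht and Haussler [9] proved that Boolean decision trees of fixed rank $r$ over $n$ variables are learnable in polynomial time. Elomaa [11] carried this over to attributes with $m$ values, using on the order of $(mn)^r$ examples. For Boolean trees, Blum [5] gave another proof through decision lists, Simon [18, 19] determined the VC dimension and bounded the number of equivalence queries, and Elomaa and Kivinen [12] and Sakakibara [17] handled classification noise. Some restriction such as bounded rank appears to be necessary: Vardi [21] has ruled out polynomial-time learning of general trees under subexponential LWE assumptions.

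Attributes with many values are usually numerical, and practical trees test them against thresholds. One can introduce a Boolean variable for each threshold, but the resulting bounds are polynomial in $m$. They are therefore exponential in the length of an attribute value, and vacuous for real values. Keeping only the thresholds that occur in the sample does not solve the problem. If an attribute has no repeated value, then every labeling of the sample is consistent with a tree of rank one, so small rank no longer implies generalization.

Bounds that avoid polynomial dependence on $m$ are known in special cases. The nested differences of boxes of Helmbold, Sloan and Warmuth [13] cover two-class trees of rank one. Bshouty et al. [7] treat a fixed number of attributes, and Blanc, Lange and Tan [4] treat monotone targets under product distributions. Beimel and Kushilevitz [1] and Black et al. [3] allow the learner to ask queries. We know of no earlier polynomial-time pac algorithm for threshold trees of rank two over $\mathbb R^n$.

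We show that, for every fixed $r$, threshold trees over $\mathbb R^n$ with rank at most $r$ and at most $s$ leaves are learnable by threshold trees of rank at most $r$. The algorithm uses

$$\tilde O(sn^r/\epsilon)\ \text{ examples}\qquad\text{and}\qquad \tilde O(sn^{r+1}/\epsilon)\ \text{ time},$$

where a comparison of two values counts as one step. Throughout, $\tilde O$ hides factors polylogarithmic in $n$, $s$, $1/\epsilon$ and $1/\delta$ for fixed $r$. Thus the time is nearly linear in the length of the sample, and neither the arity nor the number of classes appears. The same bounds hold for arbitrary labels if some such tree has error at most $c_r\epsilon/(n\log 2s)^r$, for a constant $c_r>0$. The class contains the $m$-ary trees of rank $r$, as well as functions whose $m$-ary rank is $n$. This section proves polynomial learnability for a general family of tests, and Section 2 proves the bounds just stated.

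Let $H$ be a family of subsets of a domain $X$, called *tests*, with $X\in H$. An *$H$-tree* is a binary tree whose internal nodes carry tests and whose leaves carry class labels. At a node with test $A$, an instance goes to the yes-son if it lies in $A$, and to the no-son otherwise. The *yes-depth* of the tree is the largest number of yes-edges on a path from the root to a leaf. The *breadth* of $H$ is the largest number of tests none of which is contained in the union of the others.

If $X$ is a product of $n$ ordered sets, the *threshold tests* are $x_i\le a$, $x_i<a$, $x_i\ge a$, $x_i>a$, and $X$ itself. Trees over these tests are *threshold trees*. The tests fall into $2n$ *directions*, a lower and an upper one for each attribute; we count $X$ in every direction. Tests of one direction are nested, so the breadth is at most $2n$.

Rank is defined as in [9, 11]. A leaf has rank 0. An internal node has the largest rank of its sons if only one son attains it, and that number plus one otherwise.

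**Lemma 1** *(i) The rank of a binary tree is at most its yes-depth.*

*(ii) Every threshold tree, and every $m$-ary tree, of rank $r$ with $s$ leaves is equivalent to a threshold tree of yes-depth at most $r$ with $s$ leaves.*

*Proof.* If the yes-son and no-son of a node have ranks $r_1$ and $r_0$, then the node has rank at most $\max(r_1+1,r_0)$. This gives (i) by induction.

For (ii), all sons of a node of rank $r\geq 1$, except possibly one, have rank below $r$. In a threshold tree, complement the test if necessary so that a son of largest rank is the no-son. In an $m$-ary tree, suppose that a son of largest rank corresponds to $x_i=a$. Replace the node by the successive tests $x_i\le1,\dots,x_i\le a-1,\ x_i\ge m,\dots,x_i\ge a+1$. The son for $a$ is then reached through no-edges alone, and every other son through exactly one yes-edge. Apply induction to the sons. ∎

There is no converse for $m$-ary trees. For even $m\ge4$, the conjunction of the conditions $x_i\le m/2$ has a threshold tree of rank one with $n+1$ leaves. An $m$-ary tree for it must read all attributes of each positive instance, so it has rank at least $n$ and at least $(m/2)^n$ leaves.

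Like the procedure FIND of [9], our algorithm repeatedly removes a part of the sample that a tree of lower rank can fit. It must also keep these trees small without knowing the sizes of the target's subtrees. For this it follows a fixed schedule of budgets, given by the sequences

$$U_0=(0),\qquad U_k=(U_{k-1},\,k,\,U_{k-1}).$$

This is the recursion behind the universal trees of Jurdziński and Lazić [14], which Daviaud, Jurdziński and Thejaswini [8] combined with rank in the study of parity games. The next lemma is the standard property of that construction.

**Lemma 2** *(i) Each $j\in\{0,\dots,k\}$ occurs $2^{k-j}$ times in $U_k$.*

*(ii) If $w_1,\dots,w_p$ are positive integers with sum less than $2^{k+1}$, then $U_k$ has a subsequence $j_1,\dots,j_p$ with $w_i<2^{j_i+1}$ for all $i$.*

*Proof.* Part (i) is immediate. We prove (ii) by induction, the case $k=0$ being clear. If the sum is less than $2^k$, use one copy of $U_{k-1}$. Otherwise take the first $i$ with $w_1+\dots+w_i\ge2^k$ and match $w_i$ with the middle term $k$. The numbers before $w_i$ have sum less than $2^k$, and so do the numbers after it. Match them in the two copies of $U_{k-1}$. ∎

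Fix a sample, whose examples are distinguished by their indices. A *cell* is a nonempty subset obtained by intersecting the sample with tests and complements of tests. Fix also two parameters $\theta,\lambda\ge0$, which are both zero when we want a consistent tree. A cell $Q$ is *$w$-acceptable* if all but at most $\theta|Q|+\lambda w$ of its examples have the same label. Let $d\ge1$ be an upper bound on the breadth of $H$.

**PEEL$(S,r,k)$**, for a cell $S$:

1. If $r=0$, fail unless $S$ is $2^{k+1}$-acceptable. If it is, return a leaf carrying a most frequent label of $S$. We call $2^{k+1}$ the *allowance* of this leaf.
2. Otherwise set $R=S$ and start an empty list. For each term $j$ of $U_k$ in order, perform a *round of level $j$*. Stop as soon as $R$ is empty.
3. If $R$ is not empty, fail. Otherwise let the list be $(A_1,T_1),\dots,(A_t,T_t)$. Return the tree that asks $A_1,\dots,A_{t-1}$ in turn, enters $T_i$ if $A_i$ is the first test answered yes, and enters $T_t$ if all answers are no.

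We shall use two implementations of a round of level $j$. Both have the following properties.

**(R1)** The round consists of at most $d$ *steps*. A step appends a pair $(A,T')$ to the list and deletes $R\cap A$ from $R$. Here $T'$ was returned by PEEL$(Q,r-1,j)$ for a cell $Q$ containing the deleted examples.

**(R2)** Let $A^*$ be a test such that, at the start of the round, PEEL$(Q,r-1,j)$ succeeds for every cell $Q\subseteq R\cap A^*$. Then $R\cap A^*$ is empty at the end of the round.

An *exhaustive round* calls PEEL$(R\cap A,r-1,j)$ for every distinct nonempty set $R\cap A$ with $A\in H$. Among the sets on which the call succeeds, it discards redundant ones until it has a minimal subfamily with the same union. It then makes one step for each remaining set. Each of these contains an example that is in none of the others, so there are at most $d$ of them. Hence (R1) and (R2) hold. Breadth plays a role here similar to that of spanning sets in [13].

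Let $T$ be an $H$-tree with a positive integer weight $w(v)$ on each leaf $v$. We say that $T$ *supports* a cell $S$ if, for every leaf $v$, every cell $Q\subseteq S$ whose examples all reach $v$ is $w(v)$-acceptable.

**Lemma 3** *Suppose that the rounds satisfy (R1) and (R2).*

*(i) A tree returned by PEEL$(S,r,k)$ has yes-depth at most $r$, and the allowances of its leaves sum to at most*
$$2^{k+1}d^r\binom{k+r}{r}.$$

*(ii) If $S$ is supported by a tree of yes-depth at most $r$ and total weight less than $2^{k+1}$, then PEEL$(S,r,k)$ succeeds.*

*Proof.* We use induction on $r$. Both claims are immediate for $r=0$, so let $r\ge1$.

(i) The trees in the list have yes-depth at most $r-1$, so the result has yes-depth at most $r$. By (R1) and Lemma 2(i), its total allowance is at most

$$\sum_{j=0}^k 2^{k-j}\,d\cdot 2^{j+1}d^{r-1}\binom{j+r-1}{r-1}=2^{k+1}d^r\binom{k+r}{r}.$$

(ii) Follow the no-edges from the root of the supporting tree. Let $A_1^*,\dots,A_{p-1}^*$ be the tests met and $T_1^*,\dots,T_{p-1}^*$ their yes-subtrees. Let $T_p^*$ be the final leaf, and put $A_p^*=X$. Each $T_i^*$ has yes-depth at most $r-1$. By Lemma 2(ii) we can select $p$ rounds, in order, such that the $i$th has a level $j_i$ for which the weight of $T_i^*$ is less than $2^{j_i+1}$.

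We claim that $R$ is disjoint from $A_1^*\cup\dots\cup A_i^*$ after the $i$th selected round. Assume this for $i-1$. Since $R$ only shrinks, at the start of the $i$th selected round all examples of $R\cap A_i^*$ are sent to $T_i^*$ by the supporting tree. So $T_i^*$ supports every cell $Q\subseteq R\cap A_i^*$. By the induction hypothesis on $r$, PEEL$(Q,r-1,j_i)$ succeeds on all these cells, and (R2) gives the claim for $i$. For $i=p$ the claim says that $R$ is empty. ∎

For the rest of the paper, given a bound $s$ on the number of leaves of the target, put

$$k=\lfloor\log_2 3s\rfloor,\qquad \alpha=d^r\binom{k+r}{r},\qquad L=3s\alpha. \tag{1}$$

Then $3s<2^{k+1}\le6s$. An output of PEEL$(S,r,k)$ has total allowance at most $2L$. Every allowance is at least 2, so the output has at most $L$ leaves. For fixed $r$ we have $\alpha=O((d\log 2s)^r)$.

Call $H$ *listable* if its tests can be evaluated in polynomial time and if, given a finite set $R$, one can list in polynomial time tests that produce all the intersections $R\cap A$.

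**Theorem 4** *Fix $r$. Let $H$ be a finite listable family of breadth at most $d$, and let there be $K$ classes. Then $H$-trees of yes-depth at most $r$ with at most $s$ leaves are pac learnable by $H$-trees of yes-depth at most $r$ from*
$$N=\left\lceil\epsilon^{-1}\bigl(2L\ln(|H|+K)+\ln(1/\delta)\bigr)\right\rceil$$
*examples, in time polynomial in $N$ and the length of an example. In particular, threshold trees of fixed rank over $\{1,\dots,m\}^n$ are learnable in time polynomial in $n$, $s$, $\log m$, $\log K$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Run PEEL on the sample with exhaustive rounds and $\theta=\lambda=0$. The target, with unit weights, supports the sample, so the call succeeds by Lemma 3. By induction on $r$ and (R1), the output is consistent with the sample.

A tree with at most $L$ leaves is determined by its preorder listing, so there are at most $(|H|+K)^{2L}$ such trees. As in the Occam argument of Blumer et al. [6], the probability that one of them is consistent and has error above $\epsilon$ is at most $(|H|+K)^{2L}e^{-\epsilon N}\le\delta$.

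Each call performs fewer than $6s$ rounds, each round makes polynomially many calls, and the recursion has depth $r$. This gives the time bound. For threshold tests, $|H|\le2nm$ and $d=2n$, and the intersections are listed by sorting. Lemma 1 translates between rank and yes-depth. ∎

## 2 Adding speed and noise tolerance

Exhaustive rounds are slow, since the exponent of the sample size in the running time grows with $r$. From now on we consider threshold tests and take $d=2n$ in (1). We count a comparison of attribute values or labels, and an arithmetic operation on counters and parameters, as one step.

First suppose that the sample is *tie-free*, that is, no two examples agree in any attribute. Each direction then orders the examples, increasingly for a lower direction and decreasingly for an upper one. Write $R[t]$ for the first $t$ examples of $R$ in the current direction. This set is cut out of $R$ by a non-strict test whose threshold is taken from the $t$th example.

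A *fast round* of level $j$ makes one step for each direction in turn, as long as $R$ is not empty. The step uses doubling search, as in Bentley and Yao [2]. It calls PEEL$(R[t],r-1,j)$ for $t=1,2,4,\dots$, with $t$ capped at $|R|$, until a call fails or the call on all of $R$ succeeds. After a failure it bisects between the last success and that failure, always keeping a successful lower end and a failed upper end. It thus finds a successful $t$ such that either $t=|R|$ or the call on $R[t+1]$ fails. It appends the test and the tree for $R[t]$ to the list and deletes $R[t]$.

The search is well defined because, by induction on $r$, PEEL always succeeds on a single example. We do not assume that success is monotone in $t$.

**Lemma 5** *Let $S$ be a tie-free sample of size $N$, and let $g=\lceil\log_2N\rceil+1$.*

*(i) Fast rounds satisfy (R1) and (R2).*

*(ii) With fast rounds, PEEL$(S,r,k)$ runs in time $O(nN(4g)^{r+1})$.*

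*(iii) A tree returned by this call misclassifies at most $\theta N+2\lambda L$ examples of $S$.*

*Proof.* (i) Property (R1) is clear. Let $A^*$ be as in (R2). When the direction of $A^*$ has its turn, $R\cap A^*=R[t^*]$ for some $t^*\ge0$. By assumption PEEL succeeds on $R[1],\dots,R[t^*]$. The search stops at a $t$ with $t=|R|$ or with a failure at $t+1$, so $t\ge t^*$. Hence the step deletes all of $R\cap A^*$.

(ii) A step that deletes $t$ examples makes at most $2g$ calls, each on at most $2t$ examples. Therefore a call on $q$ examples, whether it succeeds or not, makes immediate subcalls of total size at most $4gq$. The calls at recursion depth $i$ then have total size at most $(4g)^iN$.

Apart from its subcalls, a call on $q$ examples takes time $O(nqg)$. It sorts the examples once by each attribute and keeps them in $n$ cross-linked, doubly linked lists. Deleting an example costs $O(n)$, extracting $R[t]$ costs $O(t)$, and there are at most $q$ steps. The terms of the schedule are generated as needed, the $i$th being the exponent of 2 in $i$. For $r=0$ it suffices to sort the labels. Summing over the depths $0,\dots,r$ gives the bound.

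(iii) In a fast round, each tree in the list was built from exactly the examples deleted with it. So each leaf of the output receives exactly the cell on which it was created. These cells partition $S$. Now add their acceptability bounds and use Lemma 3(i). ∎

Ties matter here because they can force a large failed call that no deletion pays for. We remove them at random. Give each example an independent uniform *tag* $u\in\{1,\dots,M\}$, and replace every attribute value $x_i$ by the pair $(x_i,u)$, ordered lexicographically. If the tags are distinct, the sample is tie-free. A threshold tree on the original instances is also one on the tagged instances: for example, $x_i\le a$ is equivalent to $(x_i,u)\le(a,M)$.

Conversely, let $h$ be a tree built by PEEL from tagged examples, and let $h_u$ be the classifier obtained by fixing the tag to $u$.

**Lemma 6** *If $h$ has at most $L$ leaves, then each $h_u$ is an ordinary threshold tree of the same shape as $h$, and there are at most $L$ different trees $h_u$. The numbers of mistakes of all these trees on $V$ untagged examples can be computed in time $O(VL+L\log L)$.*

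*Proof.* The test $(x_i,u)\le(a,b)$ becomes $x_i\le a$ if $u\le b$, and $x_i<a$ otherwise. Upper tests are symmetric. Each internal node therefore cuts the range of tags at most once. Sorting the cuts gives at most $L$ intervals, on each of which $h_u$ is constant.

For a given example, the tags that lead to a given node form a consecutive run of these intervals. One traversal of $h$ finds all the runs. At each leaf with a wrong label, add one to its run by updating the two ends in a difference array. Prefix sums taken at the end give all the counts. ∎

We can now describe the noise. Let $D$ be any distribution on $\mathbb R^n\times Y$, where $Y$ is a finite set of classes, and let $\operatorname{err}(T)=\Pr[T(x)\ne y]$. For $\eta\ge0$ define

$$q_T(x)=\Pr[y\ne T(x)\mid x],\qquad \operatorname{exc}_\eta(T)=\mathbf E\max\{0,\;q_T(x)-\eta\}.$$

In particular $\operatorname{exc}_0(T)=\operatorname{err}(T)$. The condition $\operatorname{exc}_\eta(T)=0$ says that the label of each instance is wrong with probability at most $\eta$, where both this probability and the wrong label may depend on the instance. This is known as Massart noise. A small positive excess also permits arbitrary labels on a small part of the distribution.

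**Theorem 7** *There is a randomized algorithm with the following property. Its inputs are integers $n,r,s\ge1$, numbers $\eta\ge0$ and $\epsilon>0$ with $\eta+\epsilon\le1$, a number $\delta\in(0,1)$, and random examples from $D$. Let $\alpha$ and $L$ be given by (1) with $d=2n$. Suppose that some threshold tree $T$ of rank at most $r$ with at most $s$ leaves satisfies*
$$\operatorname{exc}_\eta(T)\le\frac{\epsilon}{96\alpha}.$$
*Then, with probability at least $1-\delta$, the algorithm returns a threshold tree of rank at most $r$, with at most $L$ leaves and error at most $\eta+\epsilon$. It uses $O(N)$ examples and $O\bigl(nN(4\log_2N+8)^{r+1}\bigr)$ time, where*

$$N=\begin{cases}O\left(\dfrac{L}{\epsilon}\log\dfrac{L}{\epsilon\delta}\right)&\text{if }\eta=0,\\[3mm] O\left(\dfrac{nL(\eta+\epsilon)}{\epsilon^2}\log\dfrac{L}{\epsilon\delta}\right)&\text{if }\eta>0.\end{cases}$$

*For fixed $r$ the time is $\tilde O(sn^{r+1}/\epsilon)$ if $\eta=0$, and $\tilde O(sn^{r+2}/\epsilon^2)$ in general.*

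*Proof.* We use the following form of the Chernoff bounds. Let $Z$ be binomial with parameters $\ell$ and $p$, and let $0\le a<b\le1$. Then

$$\Pr[Z\le a\ell]\le e^{-\ell(b-a)^2/(2b)}\ \text{ if }p\ge b,\qquad \Pr[Z\ge b\ell]\le e^{-\ell(b-a)^2/(2b)}\ \text{ if }p\le a. \tag{2}$$

Put $\kappa=(\eta+\epsilon)/\epsilon^2$, so that $1/\epsilon\le\kappa\le1/\epsilon^2$. Let $\nu=1$ if $\eta=0$, and $\nu=n$ otherwise. Since $n\le L$, we can choose $N=O(\kappa L\nu\log(L/\epsilon\delta))$ such that

$$N\ge512\,\kappa L\bigl(\nu\ln(3nN)+\ln(5/\delta)\bigr). \tag{3}$$

*The algorithm.* Draw a sample $S$ of size $N$ and tag it, taking for $M$ the least power of two that is at least $5N^2/\delta$. Compute $h=\text{PEEL}(S,r,k)$ with fast rounds and

$$\theta=\eta+\frac\epsilon8,\qquad\lambda=\frac{\epsilon N}{16L}.$$

Draw $V=\lceil32\kappa\ln(5L/\delta)\rceil$ further examples, and return the tree $h_u$ that makes the fewest mistakes on them. If two tags coincide or PEEL fails, return a single leaf.

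We have $VL+L\log L=O(N)$. The bounds on time, rank and size therefore follow from Lemmas 1, 3, 5 and 6. To bound the error we exclude five events, each of probability at most $\delta/5$. The first is that two tags coincide.

*PEEL succeeds.* By Lemma 1 we may assume that $T$ has yes-depth at most $r$. For the analysis only, mark each sample mistake of $T$ independently as *exceptional* with probability $\max\{0,q_T(x)-\eta\}/q_T(x)$, where $x$ is its instance. Call the other mistakes *ordinary*.

The number $B$ of exceptional mistakes is binomial with parameters $N$ and $\operatorname{exc}_\eta(T)$. Note that $\lambda s=\epsilon N/(48\alpha)$. By (2) with $a=\epsilon/(96\alpha)$ and $b=2a$,

$$\Pr[B\ge\lambda s]\le e^{-\epsilon N/(384\alpha)}\le e^{-N/(128\kappa L)}\le\delta/5.$$

This is the second excluded event.

Now condition on the tagged instances. This fixes the cells. There are at most $N^{2n}$ of them, because a cell is determined by its least and greatest example in each attribute. Ordinary mistakes occur independently, each with probability at most $\eta$. Let $Z_Q$ be their number in a cell $Q$, and put $\tau=\epsilon/(8(\eta+\epsilon))$. Since $e^\tau-1\le\tau+\tau^2$ and $\eta\tau\le\epsilon/8$,

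$$\mathbf E\,e^{\tau Z_Q}\le e^{\eta|Q|(\tau+\tau^2)}\le e^{\tau\theta|Q|}.$$

Markov's inequality gives

$$\Pr[Z_Q>\theta|Q|+\lambda]\le e^{-\tau\lambda}=e^{-N/(128\kappa L)}.$$

The third excluded event is that $Z_Q>\theta|Q|+\lambda$ for some cell. If $\eta>0$, it has probability at most $\delta/5$ by (3) and the union bound. If $\eta=0$, there are no ordinary mistakes.

Give each leaf $v$ of $T$ the weight $w(v)=2+\lfloor B_v/\lambda\rfloor$, where $B_v$ counts the exceptional mistakes that reach $v$. In a cell $Q$ whose examples all reach $v$, the number of labels different from that of $v$ is at most

$$\theta|Q|+\lambda+B_v\le\theta|Q|+\lambda w(v).$$

So $T$ supports $S$. Its total weight is at most $2s+B/\lambda\le3s<2^{k+1}$, and PEEL succeeds by Lemma 3(ii). By Lemma 5(iii), $h$ makes at most $\theta N+2\lambda L=(\eta+\epsilon/4)N$ mistakes on $S$.

*The tree $h$ generalizes.* We use sample compression in the manner of Littlestone and Warmuth [15]. Every threshold and every leaf label of $h$ is copied from an example. Thus $h$ has a preorder description with fewer than $2L$ symbols, each consisting of the index of an example together with either a direction or the mark "leaf". There are at most $(3nN)^{2L}$ descriptions.

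Fix a description and condition on the tagged examples that it names. This fixes a tree. The other $N'\ge N-2L$ examples remain independent samples from the tagged distribution. By (3), $2L\le\epsilon N/8$. Hence $N'\ge N/2$ and

$$(\eta+\epsilon/4)N\le(\eta+3\epsilon/8)N'.$$

If the tree has error above $\eta+\epsilon/2$ on tagged examples, then by (2) it makes at most $(\eta+\epsilon/4)N$ sample mistakes with probability at most $e^{-N/(256\kappa)}$. The fourth excluded event is that this happens for some description. Its probability is at most $(3nN)^{2L}e^{-N/(256\kappa)}\le\delta/5$. Outside the events excluded so far, $h$ has error at most $\eta+\epsilon/2$ on tagged examples.

*Removing the tags.* The tag is independent of $(x,y)$, so the error of $h$ is the average of the errors of the trees $h_u$. One of these trees therefore has error at most $\eta+\epsilon/2$. The fifth excluded event is that this tree errs on at least a fraction $\eta+3\epsilon/4$ of the $V$ new examples, or that some $h_u$ with error above $\eta+\epsilon$ errs on at most that fraction. By (2) and Lemma 6, its probability is at most $Le^{-V/(32\kappa)}\le\delta/5$. Outside the five events, the returned tree has error at most $\eta+\epsilon$. ∎

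**Corollary 8** *(i) Fix $r\ge1$. For an arbitrary distribution $D$, let $\mathrm{opt}$ be the infimum of the errors of threshold trees of rank at most $r$ with at most $s$ leaves. In time $\tilde O(sn^{r+1}/\epsilon)$ one can find, with probability at least $1-\delta$, a threshold tree of rank at most $r$ with error at most $O((n\log 2s)^r)\cdot\mathrm{opt}+\epsilon$.*

*(ii) Let $s$, $1/\epsilon$ and $1/\delta$ be bounded by a polynomial in $n$. Then threshold trees over $\mathbb R^n$ with at most $s$ leaves, of any rank, are learnable from noise-free examples by threshold trees in time $n^{\log_2s+O(\log\log n)}$.*

*Proof.* (i) Run the algorithm with $\eta=0$ and confidence parameter $\delta/2$ for each accuracy $\epsilon_i=2^{i-1}\epsilon\le1/2$, $i\ge0$. Return the output that is best on $O(\epsilon^{-1}\log(2/\epsilon\delta))$ fresh examples. If no $\epsilon_i$ exceeds $96\alpha\cdot\mathrm{opt}$, then $384\alpha\cdot\mathrm{opt}\ge1$ and there is nothing to prove. Otherwise take the least $\epsilon_i$ that does. It is at most $\max(\epsilon/2,\,192\alpha\cdot\mathrm{opt})$, and with probability at least $1-\delta/2$ its run returns a tree of error at most $\epsilon_i$. In that case, by (2) with cutoff $3\epsilon_i/2$, the selected tree has error at most $2\epsilon_i$, except with probability $\delta/2$.

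(ii) We may assume $s\ge2$. A tree of rank $r$ has at least $2^r$ leaves, so we take $r=\lfloor\log_2s\rfloor$. Then $\alpha\le(2n)^r2^{k+r}\le3s^3n^{\log_2s}$. Hence $N\le n^{\log_2s+O(1)}$ and $(4\log_2N+8)^{r+1}\le n^{O(\log\log n)}$. ∎

Under Massart noise Theorem 7 guarantees error $\eta+\epsilon$, which may be larger than the error of the target. For uniform classification noise it recovers the target itself to any accuracy. Suppose that, with a known probability $\eta<1-1/K$, each label is replaced by a uniformly chosen one of the other $K-1$ classes. Then every classifier $h$ satisfies

$$\operatorname{err}(h)=\eta+\Bigl(1-\frac{\eta K}{K-1}\Bigr)\Pr[h(x)\ne T(x)],$$

so it suffices to scale $\epsilon$ by the factor in parentheses.

By Lemma 1, these results apply to the $m$-ary trees of [11], with a threshold tree as the hypothesis. For fixed $n$ and $r$ and $\eta=0$, the dependence of Theorem 7 on $s$ and $\epsilon$ is optimal up to logarithmic factors. Indeed, trees of rank one with $s$ leaves shatter $s$ points on a line, and a class that shatters $s\ge2$ points requires $\Omega(s/\epsilon)$ examples for small $\epsilon$ and $\delta$ [10]. We do not claim that the dependence on $n$ is optimal. In particular, for an $m$-ary target with $s$ much larger than $m^r$, the sample bound of [11] is smaller than ours.

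A natural next question concerns tests of large breadth, such as $x_i=a$ over an unbounded alphabet, or linear tests in two real attributes. For these, a round may need arbitrarily many tests to cover the parts of the sample that can be fitted, and our argument gives no bound on the size of the tree.

## References

[1] A. Beimel and E. Kushilevitz. Learning boxes in high dimension. *Algorithmica* 22, 1998.

[2] J. L. Bentley and A. C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters* 5, 1976.

[3] H. Black, A. Mazumdar, B. Saha and G. So. Query complexity of learning axis-aligned partitions. arXiv:2610.35495, 2026.

[4] G. Blanc, J. Lange and L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. arXiv:2006.00743, 2020.

[5] A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters* 42, 1992.

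[6] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.

[7] N. H. Bshouty, S. A. Goldman, H. D. Mathias, S. Suri and H. Tamaki. Noise-tolerant distribution-free learning of general geometric concepts. *Journal of the ACM* 45, 1998.

[8] L. Daviaud, M. Jurdziński and K. S. Thejaswini. The Strahler number of a parity game. arXiv:2003.08627, 2020.

[9] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation* 82, 1989.

[10] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation* 82, 1989.

[11] T. Elomaa. Extending the learnability of decision trees (extended abstract). *Proc. IEEE International Conference on Tools for Artificial Intelligence*, 1991.

[12] T. Elomaa and J. Kivinen. Learning decision trees from noisy examples. Technical report, University of Helsinki, 1991.

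[13] D. Helmbold, R. Sloan and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning* 5, 1990.

[14] M. Jurdziński and R. Lazić. Succinct progress measures for solving parity games. *Proc. LICS*, 2017.

[15] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[16] B. K. Natarajan. On learning sets and functions. *Machine Learning* 4, 1989.

[17] Y. Sakakibara. Noise-tolerant Occam algorithms and their applications to learning decision trees. *Machine Learning* 11, 1993.

[18] H. U. Simon. On the number of examples and stages needed for learning decision trees. *Proc. COLT*, 1990.

[19] H. U. Simon. Learning decision lists and trees with equivalence-queries. *Proc. EuroCOLT*, 1995.

[20] L. G. Valiant. A theory of the learnable. *Communications of the ACM* 27, 1984.

[21] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
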